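# Existence of the MLE in Endpoint Heterogeneous Beta Regression: NP-Hard for Every Link

Claude

*Autonomous unpublished manuscript*

## Abstract

The endpoint heterogeneous beta regression model of Hahn (2023) accepts outcomes anywhere in $[0,1]$, but it may have no maximum likelihood estimate (MLE). Hahn gave a counting rule for group means and left open a simple existence check for slopes. We show that no exact polynomial-time check exists unless P = NP. This holds with a common precision parameter and an unrestricted number of predictors, for every continuous increasing link from $(0,1)$ onto $\mathbb R$, including the logit. It holds even when zeros and ones are equally frequent and make up at most 1% of the data.

We then classify all links for the easier task in which borderline data may be left undecided. A linear program suffices if the link's log-odds function is asymptotically linear in a scaling sense. For every other link the task is NP-hard at some fixed margin. For the probit, cauchit, complementary log-log and log-log links it is NP-hard at every fixed margin.

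## 1 Introduction

Percentage outcomes such as employment rates and health scores often include exact zeros or ones, which classic beta regression cannot use. Hahn (2023) proposed keeping these observations in a single regression equation by adjusting the precision at the endpoints. The resulting endpoint heterogeneous model, called Model 3, needs no binary submodel. However, its endpoint contributions are unbounded, so the MLE may fail to exist.

For a single mean, Hahn's Theorem 3 addresses existence by comparing the number of interior observations with the difference between the numbers of zeros and ones. For slopes, Hahn recommends that the former greatly exceed the latter, and lists a simple check as an open problem.

In this paper we prove lower bounds on any such check when the precision is constant and the number of predictors may grow. Theorem 1 shows that deciding existence is NP-hard for every link, on data that satisfy the recommendation. Theorem 2 determines, assuming P ≠ NP, exactly which links admit an efficient check at every margin from the borderline. It requires no smoothness or tail regularity. Theorem 3 shows that for the four usual alternatives to the logit, no constant safety factor helps.

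## 2 Literature Review

Classic beta regression (Ferrari and Cribari-Neto, 2004) uses the density

$$p(y|\mu,\phi)=\frac{\Gamma(\phi)}{\Gamma(\alpha)\Gamma(\beta)}\,y^{\alpha-1}(1-y)^{\beta-1},\qquad \alpha=\mu\phi,\quad \beta=(1-\mu)\phi,$$

with $g(\mu_i)=\eta_i=x_i'b$. Here $x_i$ always includes an intercept. A *link* $g$ is any continuous increasing bijection from $(0,1)$ to $\mathbb R$. By shifting the intercept we may assume $g(1/2)=0$. The log-odds function

$$L(\eta)=\log\frac{g^{-1}(\eta)}{1-g^{-1}(\eta)}$$

is then an increasing bijection of $\mathbb R$ with $L(0)=0$. We write $L_+=\max(L,0)$.

Endpoints have been handled by rescaling (Smithson and Verkuilen, 2006), augmentation (Ospina and Ferrari, 2010) and censoring (Kosmidis and Zeileis, 2025). Model 3 instead assigns the likelihood contribution $\mu_i/(1-\mu_i)$ to a one and its reciprocal to a zero. Thus

$$\log\ell(b,\phi)=\sum_{0<y_i<1}\log p(y_i|\mu_i,\phi)+E(b),\qquad E(b)=\sum_{y_i=1}L(\eta_i)-\sum_{y_i=0}L(\eta_i).\tag{1}$$

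An MLE is a global maximizer of (1) over finite $b$ and $0<\phi<\infty$. Among the $N$ observations, let $n_0$, $n_1$ and $n_\beta$ count the zeros, ones and interior values. Hahn's rule for a single mean is $n_\beta\ge|n_0-n_1|$, under side conditions recalled in Remark 1.

Simple checks are available in related models. For logistic regression, existence is equivalent to overlap of the data (Albert and Anderson, 1984). Sablica et al. (2026a) show that one linear program settles existence for a large class of categorical models. Sablica et al. (2026b) show that in reference-ratio models the answer also depends on the tails of the odds function. The tails play a similar part in our Theorem 2.

The closest lower bounds we know concern training a single sigmoidal unit (Hush, 1999; Šíma, 2002). They address near-optimal fitting under absolute or squared loss. We know of no earlier lower bound for existence in (1).

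Our reductions start from Boolean formulas with $m$ clauses, each a disjunction of three literals, in which $d\le3m$ variables occur. Call a formula *far* if every assignment violates at least $m/10$ clauses. Håstad (2001) proved that it is NP-hard, under many-one reductions, to distinguish satisfiable formulas from far ones. This is the only complexity result we use. In each of our problems the link is fixed, and the input is a list of observations with rational entries.

## 3 The Complexity of Checking Existence

### 3.1 The endpoint ratio

**Definition 1.** The data are *regular* if the interior observations have a design matrix of full column rank and no $b$ gives $\mu_i=y_i$ for all of them. They are *benign* if, in addition, $n_0=n_1$ and $n_0+n_1\le N/100$.

**Definition 2.** Let $D(b)=\sum_{0<y_i<1}|L(\eta_i)|$. The *endpoint ratio* is

$$R=\inf\{u\ge0:\ E-uD\text{ is bounded above}\}\in[0,\infty].$$

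With a full-rank interior design, $D(b)\to\infty$ as $\|b\|\to\infty$, and so $R=\max\{0,\limsup_{\|b\|\to\infty}E/D\}$. For a single mean, $R=|n_0-n_1|/n_\beta$, the quantity in Hahn's rule.

We need some bounds on the density. Put $\binom\phi\alpha=\Gamma(\phi+1)/\{\Gamma(\alpha+1)\Gamma(\beta+1)\}$, so that

$$y(1-y)\,p(y|\mu,\phi)=\phi\,\mu(1-\mu)\,W,\qquad W=\binom\phi\alpha y^\alpha(1-y)^\beta.\tag{2}$$

Then

$$0\le\log\binom\phi\alpha\le\alpha\{\psi(\phi+1)-\psi(1)\},\qquad W\le e^{-2\phi(\mu-y)^2},\tag{3}$$

where $\psi$ is the digamma function. The first two bounds hold because $\log\binom\phi\alpha$ is concave in $\alpha\in[0,\phi]$, vanishes at both ends, and has slope $\psi(\phi+1)-\psi(1)$ at zero.

For the last bound, the concave function $u^\mu(1-u)^{1-\mu}$ lies above the tent function with the same peak at $u=\mu$. Hence

$$\binom\phi\alpha^{-1}=(\phi+1)\int_0^1\{u^\mu(1-u)^{1-\mu}\}^\phi\,du\ \ge\ \mu^\alpha(1-\mu)^\beta.$$

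So $-\log W$ is at least $\phi$ times the Bernoulli Kullback–Leibler divergence of $\mu$ from $y$, and Pinsker's inequality applies.

**Lemma 1.** *For regular data, an MLE exists if $R<1$, and the likelihood is unbounded if $R>1$.*

*Proof.* Since $\log\{\mu_i(1-\mu_i)\}=-|L(\eta_i)|+O(1)$, equation (2) gives

$$\log\ell=E(b)-D(b)+n_\beta\log\phi+\sum\log W_i+O(1)$$

uniformly in $(b,\phi)$. At $\phi=1$ we have $W_i\ge\min(y_i,1-y_i)$, which proves the second claim.

If $R<1$, then $E-D\to-\infty$ as $\|b\|\to\infty$. Let $\omega=\inf_b\sum_{0<y_i<1}(\mu_i-y_i)^2$. By full rank, a sequence along which this sum tends to zero is bounded, and a limit point would be an exact fit. So $\omega>0$. By (3), the terms involving $\phi$ are at most $n_\beta\log\phi-2\omega\phi$, which tends to $-\infty$ at both ends of $(0,\infty)$. The upper level sets of $\log\ell$ are therefore compact. ∎

Deleting the endpoints gives $R=0$. Classic beta regression thus has an MLE on the interior part of every benign data set.

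**Remark 1 (Equality in the counting rule).** Hahn's Theorem 3 allows $R=1$, provided that the classic fit has $\phi>1$ and its mean lies on the same side of $1/2$ as the more frequent endpoint. These conditions do not suffice.

Take a single mean, two zeros, and the interior values $y_1\approx0.026$ and $y_2\approx0.699$ determined by $y_1y_2=e^{-4}$ and $(1-y_1)(1-y_2)=16e^{-4}$. The classic likelihood equations give $(\alpha,\beta)=(1/2,1)$, so $\mu=1/3$ and $\phi=3/2$. With $c=2-2\log2$, the square root of the Model 3 likelihood is proportional to

$$\beta e^{-c\beta}\,\frac{e^{-2\alpha}}{\alpha B(\alpha,\beta)}.$$

At $\beta=1/c$ this tends to $1/(ec)>0.59$ as $\alpha\to0$. For $\beta\le4$ the fraction is at most $e^{-2\alpha}(1+\alpha)(1+\alpha/2)(1+\alpha/3)<1$. For $\beta>4$, restricting the beta integral to $(0,e^{-2})$ bounds the whole expression by $\beta e^{-c\beta}(1-e^{-2})^{1-\beta}<0.54$. The supremum $1/(ec)$ is not attained.

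### 3.2 Encoding a formula in a design

Introduce an intercept $T$ and a slope $v_l$ for each of the $2d$ literals $l$. Write $\bar l$ for the negation of $l$. For an integer $K\ge2$ and a function $f$, define

$$V_f(l)=f(T+v_l)+f(T+v_{\bar l})-f\Big(T+\frac{v_l+v_{\bar l}}2\Big)-f(T+Kv_l)-f(T+Kv_{\bar l}),$$

$$S_f=\sum_{\text{clauses }(l_1,l_2,l_3)}\Big[10\sum_{j=1}^3V_f(l_j)-10f\Big(T+\frac{v_{l_1}+v_{l_2}+v_{l_3}}3\Big)-29f(T)\Big].\tag{4}$$

Counting multiplicities, $S_f=\sum_{r=1}^{189m}\sigma_rf(\eta_r)$ with $\sigma_r=\pm1$. Each $\eta_r$ is a linear predictor with intercept $T$, and we call it a *row*. There are $60m$ positive rows and $129m$ negative rows. From now on $\varepsilon=1/200$.

**Lemma 2.** *(a) If the formula is far, then $S_f\le0$ for every $(T,v)$ and every nonnegative nondecreasing $f$.*

*(b) Given a satisfying assignment and $s>0$, put $v_l=-s$ for false literals and $v_l=-3Ks$ for true literals. If $f(T)>0$ and*

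$$f(T-s)\ge(1-\varepsilon)f(T),\qquad |f|\le\varepsilon f(T)\ \text{ on }[T-3K^2s,\ T-Ks],\tag{5}$$

*then $S_f\ge mf(T)/5$.*

*Proof.* (a) Since $f=\int_0^\infty I(f>u)\,du$, we may assume that $f$ is the indicator of an upward closed set $U\subseteq\mathbb R$.

Suppose $T\notin U$. Then $T+v_l\in U$ implies $v_l>0$ and hence $T+Kv_l\in U$. Every $V_f(l)$ is nonpositive, and so is $S_f$.

Suppose $T\in U$, and call $l$ *marked* if $T+v_l\in U$. As $U$ is convex, $V_f(l)\le1$. Also $V_f(l)\le0$ if neither $l$ nor $\bar l$ is marked. Every bracket in (4) is therefore at most 1.

Choose an assignment in which the false literal of a variable is marked whenever that variable has a marked literal. A violated clause either contains a variable with no marked literal, or consists of three marked literals, whose average row lies in $U$. In both cases its bracket is at most $-9$. At least $m/10$ clauses are violated, so $S_f\le0$.

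(b) Each clause has 30 positive rows equal to $T-s$ and 29 negative rows equal to $T$. Its other 130 rows lie in the interval in (5). For the three-literal average, this is because the clause contains a true literal. Each bracket is thus at least $\{30(1-\varepsilon)-29-130\varepsilon\}f(T)=f(T)/5$. ∎

We will also attach a *baseline group* to a constructed data set. To do so, add a predictor equal to one on all existing observations. Then add observations whose non-intercept predictors are all zero: $M$ outcomes equal to $1/4$, $M$ outcomes equal to $3/4$, and just enough endpoints of one kind to make $n_0=n_1$.

The baseline mean $\mu_0$ varies independently of the original coefficients. If the original interior design has full rank, the result is benign once $M$ is a sufficiently large multiple of the original sample size.

### 3.3 Exact checks

**Theorem 1.** *For every link, deciding whether Model 3 has an MLE is NP-hard. This remains true for benign data with a bounded likelihood.*

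*Proof.* Take $f=g^{-1}$. Choose $s>0$ small and then $K$ large so that (5) holds at $T=0$. Let $A\ge2$ be an integer depending only on $g$, to be fixed below.

To the rows of (4), add a row $T-v_l$ with $\sigma_r=0$ for each literal. There are now $n\le195m$ rows. At each row place one zero and one interior outcome $y_r$, where

$$\frac{y_r}{1-y_r}=\frac{A^{\sigma_r}}{300}.$$

Attach a baseline group, which contains $n$ ones, with $M/n$ a fixed integer at least $\max\{100,4\log(1+A)\}$. These data are benign and have $O(m)$ observations. We show that they have an MLE if the formula is satisfiable, and none if it is far.

*Decomposition.* Let $\mathcal L=\log\ell+\sum_{0<y_i<1}\log\{y_i(1-y_i)\}$. By (2), $\mathcal L=\Psi(\mu_0,\phi)+Z(T,v,\phi)$. Here $\Psi$ is the baseline contribution plus $n\log\phi+\phi\sum_r\log(1-y_r)$, and

$$Z=\sum_r\Big\{2\log(1-\mu_r)+\log\binom{\phi}{\phi\mu_r}-\phi\mu_r\log300\Big\}+\phi(\log A)S_f.\tag{6}$$

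If $v=0$ and $T\to-\infty$, then $Z\to0$. Hence $\Psi^*:=\sup\Psi\le\sup\mathcal L$.

*Locating the precision.* By (3) and the inequality $(\mu_0-\frac14)^2+(\mu_0-\frac34)^2\ge\frac18$,

$$\mathcal L\le(2M+n)\log\phi-\frac{M\phi}4+(2M-n)\log\{\mu_0(1-\mu_0)\}+2\sum_r\log(1-\mu_r).\tag{7}$$

Thus the likelihood is bounded. Moreover, (7) gives $\mathcal L\le-4M$ whenever $\phi\notin[1/8,100]$. Letting $T\to-\infty$ gives the same bound for $\Psi$. On the other hand,

$$\Psi(\tfrac12,2)\ge2M\log\tfrac3{16}-2n\log(1+A)>-4M.$$

In maximizing either $\mathcal L$ or $\Psi$ we may therefore restrict to $\phi\in[1/8,100]$. In this range $\psi(\phi+1)-\psi(1)\le1+\log100<\log300$, so (3) and (6) give

$$Z<\phi(\log A)S_f.\tag{8}$$

*Far formulas.* Lemma 2(a) and (8) give $Z<0$. A maximizer would satisfy $\mathcal L<\Psi^*\le\sup\mathcal L$, which is impossible.

*Satisfiable formulas.* Take $T=0$ and $v$ as in Lemma 2(b). Then $S_f\ge m/10$, and every $\mu_r$ is at most $\bar\mu=g^{-1}(3Ks)<1$. For all $\phi\in[1/8,100]$,

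$$Z\ge195m\{2\log(1-\bar\mu)-100\log300\}+\frac{m\log A}{80}.$$

Fix $A$ so that the right side is at least $2m$. The set $\Omega=\{\mathcal L\ge\Psi^*+1\}$ is then nonempty, and it remains to show that it is compact.

On $\Omega$ we have $\phi\in[1/8,100]$. By (7), $\mu_0$ stays away from 0 and 1, and every row is bounded above. Also $Z\ge1$, so $S_f\ge1/(100\log A)$ by (8). At each point of $\Omega$, some positive row $T+v_l$ therefore exceeds a fixed constant. Since

$$T+v_l=(1-1/K)\,T+(1/K)(T+Kv_l),$$

the row $T$ is bounded below as well as above. The upper bounds on all the rows $T\pm v_l$ now bound $v$. Hence $\Omega$ is compact and the maximum is attained. ∎

The reduction depends on $g$ only through three fixed integers, so $g$ need not even be computable.

### 3.4 Checks with a margin

The data in Theorem 1 have $R=1$. An analyst might accept a check that is silent near this borderline. For $G>1$, the *$G$-gap problem* is to distinguish benign data with $R\le1/G$ from benign data with $R\ge G$. By Lemma 1, the former have an MLE and the latter have an unbounded likelihood.

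**Definition 3.** A link is *logit-like* if $L(xt)/L(t)\to x$ as $t\to\infty$, for every real $x$.

**Theorem 2.** *(a) For a logit-like link and regular data,*

$$R=\max\Big\{\sum_{y_i=1}x_i'b-\sum_{y_i=0}x_i'b\ :\ \sum_{0<y_i<1}|x_i'b|\le1\Big\}.\tag{9}$$

*Hence linear programming solves the $G$-gap problem in polynomial time for every $G>1$.*

*(b) For every other link there is a $G>1$ for which the $G$-gap problem is NP-hard.*

We first record how a gap can be moved to the threshold.

**Lemma 3.** *Let $G>1$ be rational. Suppose that from each formula we can construct in polynomial time a data set with full-rank interior design, and a rational $R_0>0$ with polynomially bounded numerator and denominator. Suppose that $R\le R_0$ for far formulas and $R\ge G^2R_0$ for satisfiable ones. Then the $G$-gap problem is NP-hard.*

*Proof.* Repeating each endpoint $p$ times and each interior observation $q$ times multiplies $R$ by $p/q$. Take $p/q=1/(GR_0)$, and then attach a baseline group with, say, $k$ endpoints. Now $E-uD$ is a sum of two functions of separate parameters, so $R$ is replaced by $\max\{R,k/(2M)\}$. Choose $M$ large enough that the data are benign and $k/(2M)\le1/G$. ∎

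The values of the interior outcomes do not affect $R$, so below we specify only their rows. We also allow positive rational weights, which replication removes.

Replacing $y$ by $1-y$ and $b$ by $-b$ shows that the gap problems for $L$ and for its reflection $\tilde L(\eta)=-L(-\eta)$ are equivalent.

*Proof of Theorem 2.* (a) Monotone functions that converge to a continuous limit do so uniformly on compact sets. With $t=\|b\|\to\infty$, we may therefore replace each $L(x_i'b)/L(t)$ by $x_i'b/t+o(1)$. Full rank keeps $\sum_{0<y_i<1}|x_i'b|/t$ away from zero, and (9) follows.

(b) Call $L$ *steep* if, for every $C>1$, there are arbitrarily large $a$, each with some $w>0$, such that

$$|L|\le\varepsilon L(a)\quad\text{on }[a-Cw,\ a-w].\tag{10}$$

*Case 1: $L$ or $\tilde L$ is steep.* We may assume that $L$ is. We obtain (5) by a halving argument of the kind used in Borel's growth lemma.

Choose an integer $k$ with $(1-\varepsilon)^k\le\varepsilon$, and put $K=2^{k+1}$ and $C=3K^2$. Given $a>0$ and $w$ as in (10), let $a_0=a$ and $a_{j+1}=a_j+2^{-j}w$. This sequence converges, so there is a first $j$ with $L(a_j)\ge(1-\varepsilon)L(a_{j+1})$. Set $T=a_{j+1}$ and $s=2^{-j}w$.

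If $j\ge k$, then $T-Ks\le a_{j-k}$ and $L(a_{j-k})\le(1-\varepsilon)^kL(a_j)$. If $j<k$, then $Ks\ge3w$, so $T-Ks\le a-w$. Either way, $L(T-Ks)\le\varepsilon L(T)$. Also $T-3K^2s\ge a-Cw$, so $L(T-3K^2s)\ge-\varepsilon L(T)$. Thus (5) holds for $f=L$ with this fixed $K$ and arbitrarily large $T$.

Place two ones at each positive row of (4). Place one zero and one interior observation at each negative row. The interior rows include $T$ and every $T+Kv_l$, so they have full rank, and

$$E-D=2\sum_{\sigma_r=1}L(\eta_r)-2\sum_{\sigma_r=-1}L_+(\eta_r).$$

For a far formula this is at most $2S_{L_+}\le0$, so $R\le1$.

For a satisfiable formula, the termwise estimates in Lemma 2(b) hold for both $L$ and $L_+$. They give $E-D\ge2mL(T)/5$, while $D\le129mL(T)$. Since $T$ is arbitrarily large, $R\ge1+2/645$. Lemma 3 applies.

*Case 2: neither is steep.* Suppose $L(2t)/L(t)$ were unbounded as $t\to\infty$. Splitting the factor 2 into finitely many smaller factors shows that $L(a)/L((1-1/C)a)$ would be unbounded for each $C>1$. Then (10) would hold with $w=a/C$. Hence $L(2t)=O(L(t))$, and likewise for $\tilde L$.

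Next, if $L(t)/\tilde L(t)$ were unbounded, this doubling bound would give (10) with $w=a$. The same applies with $L$ and $\tilde L$ exchanged. Consequently

$$|L(xt)|\asymp L(t)\quad\text{as }t\to\infty,\ \text{for every fixed }x\ne0.\tag{11}$$

The Appendix gives the reduction for every link that satisfies (11) and is not logit-like. ∎

**Remark 2 (Certificates).** Satisfiable formulas produce an MLE in Theorem 1 and an unbounded likelihood in Theorem 2(b). For a link that is not logit-like, existence is therefore both NP-hard and coNP-hard. Unless NP = coNP, neither answer can always be supported by a short, efficiently verifiable certificate.

## 4 Applications

Theorem 2 is sensitive to small changes in the link. Consider the asymmetric Aranda-Ordaz family used by Canterle and Bayer (2019), with inverse link $1-(1+\lambda e^\eta)^{-1/\lambda}$ for a fixed $\lambda>0$. Its log-odds function has asymptotic slopes 1 and $1/\lambda$ in the two tails. Every member except the logit, $\lambda=1$, therefore falls under part (b).

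For the most common alternatives to the logit we can say more.

**Theorem 3.** *For the probit, cauchit, complementary log-log and log-log links, the $G$-gap problem is NP-hard for every $G>1$.*

Assume P ≠ NP, and take any polynomial-time sufficient condition for existence under one of these links. By Theorem 3 with $G=1001$, it must fail on some benign data that would still have an MLE if every endpoint were counted a thousand times.

The next two subsections prove the theorem. We may take $G$ to be an integer.

### 4.1 Complementary log-log and log-log links

By reflection it suffices to treat the first, for which $L(\eta)=\log(2^{e^\eta}-1)$. Here $L'\ge1$ everywhere, $L'\le2$ on $(-\infty,0]$, and $L(\eta)\sim e^\eta\log2$ as $\eta\to\infty$. Fix $s>0$ and $K$ with $e^{-s}>1-\varepsilon$ and $e^{-Ks}<\varepsilon$. Then (5) holds for all large $T$.

Place a one at each positive row of (4) and a zero at each negative row, so that $E=S_L$. Place interior observations at $T+mv_l$ and $T+2mv_l$ for each literal. Since $|L(\eta)|\ge|\eta|$, we have $|T|\le2D$ and $|v_l|\le D$.

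For a far formula,

$$E\le S_{L_+}+2\sum_{\sigma_r=-1}|\eta_r|\le258(K+2)\,mD,$$

so $R\le258(K+2)m$.

For a satisfiable formula, let $T\to\infty$ in Lemma 2(b). Then $E\ge mL(T)/5$ and $D\le12m\{e^{-sm}+o(1)\}L(T)$, so $R\ge e^{sm}/60$.

The ratio of the two bounds exceeds $G^2$ once $m$ is large, which we can ensure by repeating all clauses. Lemma 3 applies.

### 4.2 Probit and cauchit links

Here we amplify the gap by taking linear combinations of several constraints. This device comes from work on the hardness of satisfying linear systems (Arora et al., 1997; Guruswami and Raghavendra, 2009).

The coefficient vector $b$ consists of an intercept $c$, a slope $t$, and one slope $z_l$ for each variable. Put $z_{\bar l}=-z_l$. Fix an integer $k$ and make the following choices independently and uniformly:

- Choose $k$ clauses, with literals $l_1,\dots,l_{3k}$.
- For each clause, choose one of the seven sign patterns in $\{\pm1\}^3$ that contain $+1$. This gives signs $a_1,\dots,a_{3k}$.
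- Choose $q_1,\dots,q_{3k}$ from $\{1,\dots,8^k\}$.

Set $X=c+\sum_jq_j(z_{l_j}-4a_jt)$. There are polynomially many possible choices. Listing them all, we place weighted endpoints so that $E(b)$ is the average of $\Delta(X,t)$, defined below for each link. Error terms refer to $\|b\|\to\infty$ for a fixed formula.

*Probit.* Here $L(\eta)=\eta|\eta|/2+O(\log(2+|\eta|))$. Take

$$\Delta=L(X+\tfrac32t)-3L(X+\tfrac12t)+3L(X-\tfrac12t)-L(X-\tfrac32t),\qquad h=\tfrac32t^2.$$

For $t>0$, up to an error $O(\log\|b\|)$, $\Delta$ equals $\frac32t^2-2X^2$ when $|X|\le t/2$ and $(\frac32t-|X|)_+^2$ otherwise.

Use interior rows $c\pm t$ with weight 1, and $c+z_l$ with weight $1/(8d)$ for each variable. Then $D\sim c^2+t^2+\sum_l(c+z_l)^2/(16d)$, a positive definite form.

*Cauchit.* Here $L(\eta)=\operatorname{sgn}(\eta)\log(1+|\eta|)+O(1)$. Take

$$\Delta=L(X+t)-L(X-t),\qquad h=2\log\|b\|.$$

With $p=d+2$, use the interior predictor vectors $(1,i,\dots,i^{p-1})$ for $i=1,\dots,2p$, each with weight $1/p$. Any $p$ of them are linearly independent, so more than $p$ rows have size of order $\|b\|$. Hence $\log\|b\|-O(1)\le D\le2\log\|b\|+O(1)$.

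For both links $h\le(2+o(1))D$, and $\Delta\le o(D)$ when $t\le0$. When $t>0$ we have $-o(D)\le\Delta\le h+o(D)$. In that case the sum of $\Delta$ over $8^k$ values of $X$ spaced at least $4t$ apart is also at most $h+o(D)$. For the probit, at most one such value has $|X|<3t/2$. For the cauchit, we are adding increments of $L$ over disjoint intervals within distance $O(\|b\|)$ of zero.

Suppose the formula is far and $t>0$. If $|z_{l_j}-4a_jt|<4t$ for every $j$, then each $a_j$ is the sign of $z_{l_j}$. All $k$ clauses are then satisfied by the assignment that makes a variable true when its slope is positive. This event has probability at most $(0.9/7)^k$.

Otherwise, varying one multiplier $q_j$ moves $X$ through $8^k$ values spaced at least $4t$ apart. Therefore

$$R\le2\{(0.9/7)^k+8^{-k}\}.$$

For a satisfiable formula, take $c=0$ and $z_l=4t$ for true literals, and let $t\to\infty$. With probability $7^{-k}$ all signs agree with the assignment, and then $X=0$ and $\Delta=h+o(D)$. Along this ray $h\ge D/2$ eventually, so $R\ge7^{-k}/2$.

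The ratio of the two bounds is $1/[4\{0.9^k+(7/8)^k\}]$, which exceeds $G^2$ for a large fixed $k$. Lemma 3 completes the proof of Theorem 3. ∎

## 5 Concluding Remarks

Unless P = NP, the counting rule for Model 3 cannot be extended to an efficient necessary and sufficient condition for slopes, whichever link is used. If borderline data are set aside, the links that allow an efficient check at every margin are precisely the logit-like ones. This gives a computational reason to prefer the logit in Model 3.

The conclusions also apply to Hahn's Model 2 with a constant mixing weight, since its likelihood in $(b,\phi)$ is the same up to a factor. The figure of 1% in Definition 1 can be replaced by any positive constant by enlarging the baseline group.

As for limitations, these are worst-case results in which the number of predictors grows. They do not say that a typical small regression is difficult, and they do not address uniqueness or Hahn's Models 1 and 4. We also leave open whether Theorem 3 extends to every link that is not logit-like.

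## Appendix

We complete the proof of Theorem 2(b). Assume that (11) holds and that the link is not logit-like. The plan is to build an even function of a slope that rewards values away from zero, and then to read the signs of the slopes as a truth assignment. All constants depend only on the link.

**A nonlinear limit.** The functions $f_t(x)=L(xt)/L(t)$, $t\ge1$, are increasing, and by (11) they are uniformly bounded on compact sets. By Helly's selection theorem, along some sequence $t\to\infty$ they converge pointwise to a nondecreasing $f$ other than the identity. Since $f(0)=0$ and $f(1)=1$, this $f$ is not affine.

For some rational $w>0$, the continuous function $x\mapsto\int_0^wf(x+u)\,du$ is not affine either. Otherwise, dividing by $w$ and letting $w\to0$ would make $f(x+)$ affine, and monotonicity would then make $f$ affine. Hence this function has a nonzero second difference at some rational point $a$, with some rational step $\rho_0>0$. Let $\sigma$ be the sign of that difference, and put

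$$H_t(z)=\sigma\int_0^w\{f_t(a+u+z)+f_t(a+u-z)-2f_t(a+u)\}\,du,$$

$$\lambda(\rho)=\limsup_{t\to\infty}\max_{|z|\le\rho}H_t(z).$$

Then $H_t$ is even, $\lambda$ is finite and nondecreasing, and $\lambda(\rho_0)>0$ by dominated convergence.

Suppose $F$ is nondecreasing, $|F|\le C$ on $[p-1,p+w+1]$, and $\xi$ is measurable with $|\xi(u)-p-u|\le\delta\le1$. Comparison with $F(p+u\pm\delta)$ gives

$$\Big|\int_0^wF(\xi(u))\,du-\int_0^wF(p+u)\,du\Big|\le2C\delta.\tag{12}$$

In particular, $\lambda(\rho)\to0$ as $\rho\to0$. We can therefore fix $\rho$ of the form $2^{-j}\rho_0$ such that

$$\gamma:=\lambda(\rho)-\lambda(\rho/2)>0.$$

**Discretization.** For an integer $q$, let $a_i=a+iw/q$ and

$$\hat H(c,t,z)=\frac{\sigma w}q\sum_{i=1}^q\{L(c+a_it+\rho z)+L(c+a_it-\rho z)-2L(c+a_it)\}.$$

Write $\tau=c+t$. We can fix $q$ large and $\theta\in(0,1/4]$ small so that

$$\Big|\frac{\hat H(c,t,z)}{L(\tau)}-H_\tau(\rho\zeta)\Big|\le\frac\gamma{200}\tag{13}$$

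whenever $t\ge2$, $|\zeta|\le1$, $|c|\le2\theta t$ and $|z-\zeta t|\le2\theta t$. Indeed, for $u$ in the $i$th of the $q$ equal subintervals of $[0,w]$, we have $(c+a_it\pm\rho z)/\tau=a+u\pm\rho\zeta+O(\theta+1/q)$. The central term is similar, so (12) applies with $F=f_\tau$.

**One clause.** Choose a rational $\kappa$ with $0.04\gamma\le3\lambda(\rho)-\kappa\le0.06\gamma$. For $(c,t,z_1,z_2,z_3)\in\mathbb R^5$, define

$$P=|L(c)|+\sum_{j=1}^3\{L_+(c+z_j-t)+L_+(c-z_j-t)\}+L_+(c-t-z_1-z_2-z_3),$$

$$\Phi=\sum_{j=1}^3\hat H(c,t,z_j)-\kappa L(c+t)-BP.$$

We claim that for a sufficiently large integer $B$ there is a constant $C_0$ such that, everywhere,

$$\Phi\le C_0+\gamma\Big\{\frac1{10}-I(z_1,z_2,z_3\le0)\Big\}L_+(c+t).\tag{14}$$

To prove this, let

$$\nu=\max\{|c|,|t|,\max_j|z_j|\},\qquad V=\max\{|c|,\ \max_j|z_j|-t,\ -t-z_1-z_2-z_3\}.$$

By continuity it is enough to consider large $\nu$.

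First suppose $V\ge\theta\nu$. Then either $|c|\ge\theta\nu/2$, or one of the arguments of $L_+$ in $P$ is at least $\theta\nu/2$. By (11), $P$ is at least a positive constant times $L(\nu)$. All other terms on both sides of (14) are $O(L(\nu))$, so a large $B$ gives (14).

Now suppose $V<\theta\nu$. Then $|c|<\theta\nu$ and $|z_j|<t+\theta\nu$, so $t>-\theta\nu$. It follows that $\nu=\max\{t,\max_j|z_j|\}<t+\theta\nu$. Hence $\nu<2t$ and $V<2\theta t$.

Apply (13) with $\zeta$ the point of $[-1,1]$ nearest to $z_j/t$. For large $\nu$ this gives

$$\hat H(c,t,z_j)\le\{\lambda(\rho)+\gamma/100\}L(\tau).$$

If $|z_j|\le t/2$, we may replace $\lambda(\rho)$ by $\lambda(\rho/2)=\lambda(\rho)-\gamma$. When all three $z_j$ are nonpositive, $\sum_j|z_j|<(1+2\theta)t\le3t/2$, so this replacement is available for at least one $j$. Since $P\ge0$, we obtain

$$\Phi\le\gamma\{0.09-I(z_1,z_2,z_3\le0)\}L(\tau),$$

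which proves (14).

**The data set.** Use an intercept $c$, a slope $t$, and one slope $z_l$ for each variable, with $z_{\bar l}=-z_l$. Add the functions $\Phi(c,t,z_{l_1},z_{l_2},z_{l_3})$ over all clauses.

This sum is $E-D$ for a weighted data set. A term $L(\eta)$ is a one, a term $-L(\eta)$ is a zero, and a term $-|L(\eta)|$ is an interior observation. A term $-L_+(\eta)$ is a zero together with an interior observation, each of weight $1/2$. The interior rows include $c$ and every $c\pm z_l-t$, so they have full rank.

Suppose the formula is far. Given any coefficients, make a variable true when its slope is positive. At least $m/10$ clauses are violated, and each of them has $z_{l_1},z_{l_2},z_{l_3}\le0$. Summing (14) gives $E-D\le C_0m$, so $R\le1$.

Suppose the formula is satisfiable. Choose $t_k\to\infty$ and $\zeta_k\in[0,1]$ with $H_{t_k}(\rho\zeta_k)\to\lambda(\rho)$. Set $c=0$, $t=t_k$, and $z_l=\zeta_kt_k$ for every true literal. Each clause has $z_{l_1}+z_{l_2}+z_{l_3}\ge-t$, so $P=0$. By (13),

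$$E-D\ge m\{0.04\gamma-3\gamma/200-o(1)\}L(t_k)=m\{\gamma/40-o(1)\}L(t_k).$$

Meanwhile (11) gives $D\le C_1mL(t_k)$ for a constant $C_1$. Hence $R\ge1+\gamma/(40C_1)$, and Lemma 3 with $R_0=1$ completes the proof. ∎
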